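# Tight Bounds for Anomaly Detection via Random Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many dimensions a random projection must keep in order to preserve PCA based anomaly scores on average. Sharan, Gopalan and Wieder showed that $k^3\,\mathrm{poly}(1/\varepsilon,1/\Delta)$ dimensions suffice for rank-$k$ leverage scores and projection distances, where $\varepsilon$ is the error and $\Delta$ is the spectral gap. We show that their algorithm needs $\Theta((k/\varepsilon+1/\varepsilon^2)/\Delta^2)$ dimensions, and that it does not make the best use of the projection. Over all oblivious linear maps and all decoders, the optimal dimension is

$$\Theta\left(\frac1{\Delta^2}\left(\frac1{\varepsilon^2}+k\,\frac{\log^2(1/\varepsilon)}{\log^2(k/\varepsilon)}\right)\right)$$

whenever $\Delta\le\log(1/\varepsilon)/\log(k/\varepsilon)$. For fixed $\varepsilon$ and $\Delta$ it is $k^{1-\Theta(\Delta/\log(1/\varepsilon))}$, which is less than the rank. The main ingredient of the lower bound is a distribution over covariance matrices with many spikes for which the law of the sketch is essentially explicit.

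## 1 Introduction

A common way to find anomalies among the rows of a matrix $A\in\mathbb R^{n\times d}$ is to compare each row with the top $k$ principal components. The rank-$k$ leverage score measures how unusual a row is inside the principal subspace. The rank-$k$ projection distance measures how far it lies from that subspace. When $d$ is large, for instance when each row describes a whole data center, we would like to shorten every row as soon as it is produced. This imposes two requirements:

1. The map that shortens the rows must be fixed before the data is seen.
2. The scores must be recoverable from the shortened rows.

Sharan, Gopalan and Wieder [1] showed that a random projection meets both, if the error is averaged over the rows. Their algorithm multiplies $A$ by a random $d\times\ell$ matrix and runs PCA on the product. The dimension $\ell$ depends only on $k$, the error $\varepsilon$ and the gap $\Delta$ after the $k$-th eigenvalue. It governs the cost of the method: each row becomes $\ell$ numbers, and a streaming implementation stores an $\ell\times\ell$ matrix.

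Their bound on $\ell$ is cubic in $k$, while their experiments succeed with a small multiple of $k$. Their lower bound concerns pointwise guarantees and does not apply to the average case. How small can $\ell$ be?

### 1.1 Our Results

We answer this question for both scores. The answer depends on how the sketch is formed and read.

| Method | Dimension $\ell$ |
|---|---|
| Column sampling, any decoder | $\tilde\Theta\big(k/(\varepsilon^2\Delta^2)\big)$ |
| Best oblivious projection, decoder of [1] | $\Theta\big((k/\varepsilon+1/\varepsilon^2)/\Delta^2\big)$ |
| Best oblivious projection, best decoder, small $\Delta$ | $\Theta\Big(\big(k\frac{\log^2(1/\varepsilon)}{\log^2(k/\varepsilon)}+1/\varepsilon^2\big)/\Delta^2\Big)$ |

**A lower bound for every decoder.** For small constant $\varepsilon$ and $\Delta\le1/\log k$, every oblivious projection needs $\Omega(k/(\Delta^2\log^2k))$ dimensions, whatever is computed from it.

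**A matching algorithm.** The factor $\log^2k$ can be gained. We give a decoder that matches the lower bound and keeps the two-pass structure of [1]. It never estimates the principal subspace.

**The price of running PCA on the sketch.** The decoder of [1] scores each row by a positive semidefinite quadratic form. All such decoders need $\Omega(k/(\varepsilon\Delta^2))$ dimensions. Ours avoids this bound by allowing an indefinite form.

**Technical contributions.** The lower bound comes from the problem of counting the eigenvalues above a gap. The natural hard instances are two spectra with matching moments. These spectra have a number of spikes proportional to the dimension, so both are easy to tell apart from pure noise, and the usual comparison with a fixed null distribution fails. We instead define a joint density of the spikes and the sketch that is Gaussian in each when the other is fixed, up to a truncation. The spikes then integrate out exactly. For the upper bound, we control the variance of polynomial estimators uniformly in their degree.

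**Outline.** Section 2 defines the model, Section 3 states the theorems, and Section 4 discusses earlier work. Section 5 proves the perturbation bounds, Section 6 the upper bounds, and Section 7 the lower bounds. Three auxiliary lemmas are proved in the appendices.

## 2 Notation and Setup

Let $a_{(i)}$ be the $i$-th row of $A$, viewed as a column vector. Let $B=AA^T$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $P$ project onto its top $k$ eigenvectors. The rank-$k$ leverage score and projection distance are

$$L^k(i)=P_{ii},\qquad T^k(i)=\|a_{(i)}\|^2-E^k(i),\quad\text{where } E^k(i)=(PB)_{ii}.$$

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms. Logarithms are natural unless marked. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $\varepsilon$ and $\Delta$ are below a sufficiently small absolute constant.

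**Assumptions.** We call $A$ *admissible* if it satisfies the following conditions.

1. *Separation:* $\lambda_k-\lambda_{k+1}\ge\Delta\lambda_1>0$.
2. *Approximate low rank:* $\lambda_1+\dots+\lambda_k\ge\|A\|_F^2/10$.
3. *Conditioning:* $\lambda_1\le10\lambda_k$.

The first two are the assumptions of [1]. The third fixes their condition number $\kappa_k$ to be a constant, leaving three parameters. Together they give $k\lambda_1/10\le\|A\|_F^2\le10k\lambda_1$.

**Setup.** A *scheme* of dimension $\ell$ consists of a distribution over matrices $R\in\mathbb R^{d\times\ell}$ and a possibly randomized decoder. The decoder knows $k,\varepsilon,\Delta$, sees only $R$ and $\tilde A=AR$, and has unlimited running time. It outputs estimates $\tilde L^k(i)$ or $\tilde E^k(i)$. As in [1], we set $\tilde T^k(i)=\|a_{(i)}\|^2-\tilde E^k(i)$.

A scheme is *$\varepsilon$-accurate* for $L^k$, respectively $T^k$, if for every admissible $A$ with $d$ columns, with probability at least $0.9$,

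$$\sum_i|L^k(i)-\tilde L^k(i)|\le\varepsilon k,\qquad\text{respectively}\qquad\sum_i|T^k(i)-\tilde T^k(i)|\le\varepsilon\|A\|_F^2.$$

These are the average-case guarantees of [1].

A decoder is *positive* if its output for row $i$ is $\tilde a_{(i)}^TM\tilde a_{(i)}$, where $\tilde a_{(i)}=R^Ta_{(i)}$ and $M\succeq0$ is computed from $R$ and $\tilde A^T\tilde A$. The decoder of [1] is positive. In terms of the SVD of $\tilde A$, it takes $M=\tilde V_k\tilde\Sigma_k^{-2}\tilde V_k^T$ for $L^k$ and $M=\tilde V_k\tilde V_k^T$ for $E^k$.

## 3 Optimal Dimensions for Anomaly Detection via Sketching

Each theorem below holds for either score. The upper bounds hold for every $d$.

**Arbitrary decoders.** The optimal dimension is governed by the rescaled gap

$$x=\Delta\cdot\frac{\log(k/\varepsilon)}{\log(1/\varepsilon)}.$$

**Theorem 1.** *Let $d\ge Ck/(\varepsilon\Delta)^2$. The least dimension $\ell^*$ of an $\varepsilon$-accurate scheme satisfies*

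$$c\left(\frac1{\varepsilon^2\Delta^2}+\frac{k\,e^{-Cx}}{x^2}\right)\ \le\ \ell^*\ \le\ C\left(\frac1{\varepsilon^2\Delta^2}+\frac{k\,e^{-cx}}{x^2}\right).$$

For $x\le1$ the two sides agree up to a constant factor and give the formula in the abstract. For fixed $\varepsilon,\Delta$ and growing $k$, they give $\ell^*=k^{1-\Theta(\Delta/\log(1/\varepsilon))}$.

The upper bound is attained by Algorithm 1, whose parameters are set in Section 6.3.

> **Algorithm 1: Anomaly scores from a debiased random projection**
>
> **Input:** $k,\varepsilon,\Delta$ and a standard Gaussian matrix $R\in\mathbb R^{d\times2\ell}$.
>
> **First pass:** Accumulate $\tilde A^T\tilde A$.
>
> **Decoding:** Use the first $\ell$ columns to fix the scale of $B$ and a list of candidate thresholds. For each candidate $\tau$, let $f_\tau$ be a polynomial approximating a step at $\tau$. Use the other $\ell$ columns to form $M_\tau$ and $M'_\tau$ such that $\tilde AM_\tau\tilde A^T$ and $\tilde AM'_\tau\tilde A^T$ are unbiased for $f_\tau(B)$ and $Bf_\tau(B)$. Keep the $\tau$ for which $\operatorname{tr}(M_\tau\tilde A^T\tilde A)$ is closest to $k$.
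>
> **Second pass:** Output $\tilde L^k(i)=\tilde a_{(i)}^TM_\tau\tilde a_{(i)}$ and $\tilde T^k(i)=\|a_{(i)}\|^2-\tilde a_{(i)}^TM'_\tau\tilde a_{(i)}$.

We optimize only the dimension. Done directly, the decoding step takes time $\ell^{O(\log(1/\varepsilon)/\Delta)}$.

**Positive decoders.**

**Theorem 2.** *Let $d\ge Ck/(\varepsilon\Delta)^2$. The least dimension of an $\varepsilon$-accurate scheme with a positive decoder is $\Theta((k/\varepsilon+1/\varepsilon^2)/\Delta^2)$. The algorithm of [1] with a Gaussian projection attains it.*

**Operator norm guarantees and column sampling.** The analysis in [1] applies to every sketch that approximates $AA^T$ in operator norm. Column sampling shows that no analysis of this generality can reach Theorem 2.

**Theorem 3.** *If $A$ is admissible and $\|AA^T-\tilde A\tilde A^T\|\le\mu\lambda_1$ with $\mu\le\Delta/4$, then the decoder of [1] meets both guarantees with $\varepsilon=O(\mu/\Delta)$. If columns are sampled in proportion to their squared lengths and $d$ is large enough, then every $\varepsilon$-accurate decoder needs $\Omega(k/(\varepsilon\Delta)^2)$ samples.*

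The second statement is tight up to a logarithm, because $O(k\log(k/\mu)/\mu^2)$ samples give the operator norm guarantee [2].

## 4 Related Work

Ding and Kolaczyk [3] studied subspace anomaly detection after a random projection before [1]. Palitta and Portaro [4] bound errors in leverage scores through principal angles and apply this to randomized subspace iteration, which is not an oblivious sketch.

The columns of a Gaussian sketch are samples from $N(0,B)$, so the closest results are in statistics. The Davis–Kahan theorem [5] and the covariance bound of Koltchinskii and Lounici [6] already improve [1] to $O(k/(\varepsilon\Delta)^2)$. The first part of Theorem 3 is this standard argument. The upper bound in Theorem 2 uses the second-order expansion studied in [7]. Koltchinskii [8] removes the bias of smooth functionals of $B$ when the number of samples is much larger than the dimension. Minimax lower bounds for principal subspaces [9, 10] concern the whole of $P$, and Theorem 1 shows that its diagonal is easier. Our proof for positive decoders is a van Trees type argument on the orthogonal group, in the spirit of Wahl [10].

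Kong and Valiant [11, 12] estimate spectra and quadratic forms from fewer samples than dimensions, using unbiased estimates of powers of $B$. Our estimator is a fully symmetrized version of theirs. Pairing polynomial approximation with moment matching goes back to Lepski, Nemirovski and Spokoiny [13]. It also explains the logarithmic savings in support size estimation [14, 15], and the rate found by Wu and Yang [15] resembles ours.

Li, Nguyen and Woodruff [16] used rotation invariance to prove sketching lower bounds for spectral quantities. Yang [17] recently obtained nearly quadratic bounds for sketching Schatten norms. Fanizza, O'Donnell and Wadhwa [18] proved an $\Omega(d^{2-\gamma})$ bound, for every $\gamma>0$, for estimating the spectrum of a quantum state. Their hard instances are also normalized so that the relevant averages become explicit. We know of no earlier lower bound for the average-case guarantee of [1].

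## 5 Matrix Perturbation Bounds

### 5.1 Preliminaries

Every square matrix satisfies

$$\sum_i|X_{ii}|\le\|X\|_*\le\operatorname{rank}(X)\,\|X\|.\tag{1}$$

**Fact 4.** *Let $Y\in\mathbb R^{n\times\ell}$ have independent $N(0,B)$ columns, and let $r=\operatorname{tr}B/\|B\|$. Each of the following holds with probability at least $0.999$.*

*(a) $\|YY^T/\ell-B\|\le C\|B\|(\sqrt{r/\ell}+r/\ell)$.*

*(b) If $\ell\le n$, then $\|Y^TY-(\operatorname{tr}B)I\|\le C\|B\|\sqrt{n\ell}$.*

Part (a) is from [6]. For (b), note that $Yu\sim N(0,B)$ for each unit vector $u$. Apply Bernstein's inequality to $\|Yu\|^2$ and take a union bound over a $1/4$-net of size $9^\ell$.

### 5.2 First and Second Order Bounds

**Lemma 5.** *Let $B\succeq0$ have $\lambda_1=1$ and $\lambda_k-\lambda_{k+1}\ge\Delta$. Let $\tilde B=B+N$ be symmetric with $\|N\|\le\mu\le\Delta/4$, and let $\tilde P$ be its top-$k$ projector. Let $X$ be $\tilde P-P$ or $\tilde P\tilde B-PB$. Then $\|X\|\le3\mu/\Delta$. Moreover $X=X_1+X_2$, where:*

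- *in the eigenbasis of $B$, $(X_1)_{ab}=c_{ab}N_{ab}$, with coefficients $|c_{ab}|\le2/\Delta$ that depend only on $B$;*
- *$\operatorname{rank}X_2\le5k$ and $\|X_2\|\le8\mu^2/\Delta^2$.*

*Proof.* Let $\tau=(\lambda_k+\lambda_{k+1})/2$. Put $G=(B-\tau-\mathrm iy)^{-1}$ and $\tilde G=(\tilde B-\tau-\mathrm iy)^{-1}$. By Weyl's inequality, $\tilde B$ has exactly $k$ eigenvalues above $\tau$, and both resolvents have norm at most $(\Delta^2/16+y^2)^{-1/2}$. We have

$$\tilde P-P=\frac1{2\pi}\int_{\mathbb R}(\tilde G-G)\,dy,\qquad\tilde G-G=-\tilde GNG=-GNG+\tilde GNGNG.$$

Hence $\|\tilde P-P\|\le2\mu/\Delta$ and $\|\tilde P-P-P'\|\le6\mu^2/\Delta^2$, where $P'=-\frac1{2\pi}\int GNG\,dy$. The entry $P'_{ab}$ equals $N_{ab}/|\lambda_a-\lambda_b|$ if exactly one of $a,b$ is at most $k$, and is zero otherwise. So $P'$ has rank at most $2k$, which settles the first case.

In the second case, $X=(\tilde P-P)B+\tilde PN$. Take $X_1=P'B+PN$, which has rank at most $3k$. Then $X_2=(\tilde P-P-P')B+(\tilde P-P)N$, and the bounds follow. ∎

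Since $X$ has rank at most $2k$ and $\|A\|_F^2\ge k\lambda_1/10$, Lemma 5 and (1) prove the first part of Theorem 3.

## 6 Average-case Guarantees for Anomaly Detection

### 6.1 Running PCA on the Sketch

*Proof of the upper bound in Theorem 2.* Scale so that $\lambda_1=1$, and let $R$ have independent $N(0,1/\ell)$ entries. The errors of the algorithm are the diagonal entries of the matrix $X$ in Lemma 5, with $\tilde B=\tilde A\tilde A^T$. By Fact 4 we may take $\mu=C\sqrt{k/\ell}$. By (1), the term $X_2$ then contributes $O(k^2/(\ell\Delta^2))$.

Let $u$ be the coordinate vector of $e_i$ in the eigenbasis of $B$. Then $(X_1)_{ii}=\sum_{a,b}c_{ab}u_au_bN_{ab}$ has mean zero and variance at most

$$\frac8{\ell\Delta^2}\Big(\sum_a\lambda_au_a^2\Big)^2=\frac{8B_{ii}^2}{\ell\Delta^2}.$$

By Markov's inequality, with probability $0.9$ the total error is

$$O\left(\frac k{\Delta\sqrt\ell}+\frac{k^2}{\ell\Delta^2}\right).$$

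This is at most $\varepsilon k/10$ when $\ell\ge C(k/\varepsilon+1/\varepsilon^2)/\Delta^2$. ∎

### 6.2 Unbiased Estimates of Polynomials

Let $Y$ have independent $N(0,B)$ columns $y_1,\dots,y_\ell$. For $f(\lambda)=\sum_{m=1}^pc_m\lambda^m$, define

$$\hat f=\sum_{m=1}^pc_m\operatorname*{avg}_{s_1,\dots,s_m\text{ distinct}}\ y_{s_1}y_{s_1}^T\cdots y_{s_m}y_{s_m}^T.$$

Then $\mathbb E\hat f=f(B)$. Also $\hat f=YMY^T$ for a matrix $M$ determined by $Y^TY$, as Algorithm 1 requires.

Let $D_j(f)$ be the largest absolute value of a divided difference $f[\lambda_{a_0},\dots,\lambda_{a_j}]$ at eigenvalues of $B$, with repetitions allowed.

**Lemma 6.** *If $\|B\|\le1$, $\operatorname{tr}B\le k$ and $p\le\ell/2$, then*

$$\frac1k\sum_i\mathbb E\,|\hat f_{ii}-f(B)_{ii}|\le\sum_{j=1}^pD_j(f)\,(k+j)^{(j-1)/2}\,(8/\ell)^{j/2}.\tag{2}$$

*Proof.* Write $y_sy_s^T=B+N_s$, expand $\hat f$, and group the terms by the number $j$ of factors $N_s$. The $j$-th divided difference of $\lambda^m$ is the sum of all monomials of degree $m-j$ in the nodes. So, with $u$ as above,

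$$\hat f_{ii}-f(B)_{ii}=\sum_{j=1}^p\operatorname*{avg}_{s_1,\dots,s_j\text{ distinct}}K_j(s_1,\dots,s_j),$$

$$K_j(s_1,\dots,s_j)=\sum_{a_0,\dots,a_j}f[\lambda_{a_0},\dots,\lambda_{a_j}]\;u_{a_0}(N_{s_1})_{a_0a_1}\cdots(N_{s_j})_{a_{j-1}a_j}u_{a_j}.$$

Two terms of the $j$-th average are uncorrelated unless they use the same set of samples. The second moment of that average is therefore

$$\frac1{\ell(\ell-1)\cdots(\ell-j+1)}\sum_{\pi\in S_j}\mathbb E\,K_j(1,\dots,j)\,K_j(\pi(1),\dots,\pi(j)).\tag{3}$$

Call the indices of the second factor $b_0,\dots,b_j$. We have

$$\mathbb E\,(N_s)_{aa'}(N_s)_{bb'}=\sqrt{\lambda_a\lambda_{a'}\lambda_b\lambda_{b'}}\,(\delta_{ab}\delta_{a'b'}+\delta_{ab'}\delta_{a'b}).$$

Thus the sum in (3) runs over *gluings*. A gluing matches each matrix in the first product with one in the second, in one of two orientations.

Join two indices by an edge when a gluing identifies them. The resulting multigraph is bipartite. The four end indices $a_0,a_j,b_0,b_j$ have degree one and all others have degree two. So it consists of two paths and some cycles.

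Bound the divided differences by $D_j(f)$ and take absolute values. An end index with value $a$ then has weight $|u_a|\sqrt{\lambda_a}$, and any other index has weight $\lambda_a\le1$. Each path contributes at most $\sum_a\lambda_au_a^2=B_{ii}$. Each cycle has at least two vertices, so it contributes at most $\operatorname{tr}B^2\le k$.

To count cycles, glue the matrices of the first product in the order $t=1,\dots,j$. Step $t$ has at most $2j$ choices. It adds an edge at $a_{t-1}$ and then an edge at $a_t$. The latter is the first edge at $a_t$, so it closes no cycle. The former closes a cycle only if it uses the one remaining free position at the other end of the path containing $a_{t-1}$. This determines both the partner and the orientation, and it is impossible for $t=1$. Hence

$$\sum_{\text{gluings}}k^{\#\text{cycles}}\le2j\,(k+2j)^{j-1}.$$

So (3) is at most

$$D_j(f)^2B_{ii}^2\cdot2j\,(k+2j)^{j-1}(2/\ell)^j\le D_j(f)^2B_{ii}^2\,(k+j)^{j-1}(8/\ell)^j.$$

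Take square roots and sum over $j$ and $i$. ∎

We apply Lemma 6 to the following polynomials, which are constructed in Appendix A.

**Lemma 7.** *Let $\tau\in[1/8000,1]$ and $\gamma\in(0,1/2]$, and let $h\ge1$ be an integer. There is a polynomial $f_\tau$ with $f_\tau(0)=0$ and degree less than $p=\lceil Ch/\gamma\rceil$ such that the following hold.*

*(a) For $\lambda\in[0,1]$, the value $f_\tau(\lambda)$ is within $2^{-h}\lambda$ of the interval $[0,1]$. It is within $2^{-h}\lambda$ of $0$ if $\lambda\le\tau$, and within $2^{-h}\lambda$ of $1$ if $\lambda\ge\tau+\gamma$.*

*(b) Let $f$ be $f_\tau$ or $\lambda f_\tau$, let $\|B\|\le1$, and let $1\le j\le p$. Then $D_j(f)\le(Cp/j)^j$. If $B$ has no eigenvalue in $(\tau,\tau+\gamma)$, then also $D_j(f)\le(C/\gamma)^j$.*

### 6.3 Analysis of Algorithm 1

*Proof of the upper bound in Theorem 1.* Let $\ell$ be the right-hand side of the theorem, rounded up. Set

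$$\eta=\varepsilon/240,\qquad h=\lceil\log_2(1/\eta)\rceil,\qquad\gamma=\Delta/1200.$$

Then $p=\Theta(\log(1/\varepsilon)/\Delta)$, and $p\le\ell/2$.

**Scale.** Let $\tilde B$ be the sample covariance of the first $\ell$ columns. By Chebyshev's inequality, $\operatorname{tr}\tilde B$ is within a factor $2$ of $\operatorname{tr}B$ with probability $0.99$. Rescale the data so that $\operatorname{tr}\tilde B=k/20$, and undo this scaling when reporting $\tilde E^k$. Admissibility gives

$$\lambda_1\le1,\qquad\lambda_k\ge1/4000,\qquad\lambda_k-\lambda_{k+1}\ge3\gamma,\qquad k/40\le\operatorname{tr}B\le k.$$

By Fact 4, with probability $0.999$ the $k$-th eigenvalue $\tilde\lambda_k$ of $\tilde B$ is within $\mu=C(\sqrt{k/\ell}+k/\ell)$ of $\lambda_k$. Condition on a first half for which these events hold.

We now choose the candidates so that two properties hold.

- **(i)** Some candidate $\tau^*$ satisfies $[\tau^*,\tau^*+\gamma]\subseteq[\lambda_{k+1},\lambda_k]$.
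- **(ii)** With probability $0.99$, $\sum_i|\hat f_{ii}-f(B)_{ii}|\le\eta k$ for every candidate $\tau$ and both $f\in\{f_\tau,\lambda f_\tau\}$.

**Case $k\le\varepsilon^{-8}$.** Here $x\le9\Delta$. So $\ell\ge C_1k'/\Delta^2$, where $k'=k+\varepsilon^{-2}$ and we may make the constant $C_1$ as large as needed. Then $\mu\le\gamma$, and the single candidate $\tau=\tilde\lambda_k-2\gamma$ satisfies (i).

In (2), use $D_j\le(C/\gamma)^j$ for $j\le k'$. For $j>k'$, use $D_j\le(Cp/j)^j$ and $k'\ge h^2$. In both ranges the $j$-th term is at most $k'^{-1/2}(C/C_1)^{j/2}$. The sum is $O(\varepsilon/\sqrt{C_1})$, and Markov's inequality gives (ii).

**Case $k>\varepsilon^{-8}$.** Here $x=\Theta((\log k)/p)$. The candidates are the multiples of $\gamma$ in $[1/8000,1]$ that lie within $\mu+2\gamma$ of $\tilde\lambda_k$. They satisfy (i).

Put $z=Cp\sqrt{k/\ell}$. There are $O(1+z)$ candidates. Since $D_j\le(Cp/j)^j$, the $j$-th term of (2) is at most $k^{-1/2}(z/j)^j$ for $j\le k$, and at most $(z/k)^j$ for $j>k$. We claim that

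$$\sum_{j=1}^p(z/j)^j\le k^{1/8}.\tag{4}$$

If $p>(\log k)/16$, then $x=O(1)$. Our choice of $\ell$ gives $z\le(\log k)/8$, and the sum is at most $e^z$.

If $p\le(\log k)/16$, then $k^{-1/(8p)}=e^{-\Theta(x)}=O(e^{-cx}/x^2)$. Our choice of $\ell$ now gives $z\le p\,k^{1/(16p)}$, and the sum is at most $k^{1/16}e^p$. This proves (4).

In particular $z\le k^{1/8}$. The bound (2), summed over all candidates, is therefore $O(k^{-1/4})=O(\varepsilon^2)$. Markov's inequality gives (ii).

**The chosen threshold.** By (i), (ii) and Lemma 7(a), $|\operatorname{tr}\hat f_{\tau^*}-k|\le2\eta k$. Hence the chosen $\tau$ satisfies $|\operatorname{tr}f_\tau(B)-k|\le3\eta k$.

Since $\gamma$ is smaller than the gap, either $\tau+\gamma\le\lambda_k$ or $\tau\ge\lambda_{k+1}$. In the first case, $f_\tau(\lambda_a)-\mathbf 1[a\le k]\ge-\eta\lambda_a$ for every $a$. In the second case, $f_\tau(\lambda_a)-\mathbf 1[a\le k]\le\eta\lambda_a$ for every $a$. Either way,

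$$\|Bf_\tau(B)-PB\|_*\le\|f_\tau(B)-P\|_*\le3\eta k+2\eta\operatorname{tr}B\le5\eta k.$$

By (1) and (ii), both total errors are at most $6\eta k=\varepsilon k/40\le\varepsilon\operatorname{tr}B$. ∎

## 7 Lower Bounds

### 7.1 From Projections to Samples

A *test matrix* is a symmetric matrix $B_0$ of order at most $3k$, with eigenvalues in $[1/2,3]$ and $\lambda_k-\lambda_{k+1}\ge4\Delta$. Its *targets* are the diagonal entries of $P_0$ or of $P_0B_0$, according to the score, where $P_0$ is its top-$k$ projector.

Assume $d\ge Ck/(\varepsilon\Delta)^2$. We may also assume $\ell\le d$, since all the claimed lower bounds are below $d$.

**Lemma 8.** *An $\varepsilon$-accurate scheme of dimension $\ell$ yields a randomized estimator with the following property. For every test matrix $B_0$, given a matrix $Y$ of $\ell$ samples from $N(0,B_0)$, it estimates the targets with total error at most $11\varepsilon k$, with probability at least $0.89$. If the decoder is positive, the estimates are the diagonal of $YMY^T$, where $M\succeq0$ depends on $Y$ only through $Y^TY$.*

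*Proof.* Let $A=B_0^{1/2}G/\sqrt d$, where $G$ is standard Gaussian with $d$ columns. By Fact 4, $\|AA^T-B_0\|\le\varepsilon\Delta/100$ with probability $0.999$. In that event $A$ is admissible and $\|A\|_F^2\le10k$. By Lemma 5 and (1), its values $L^k(i)$ or $E^k(i)$ differ from the targets by at most $\varepsilon k$ in total.

Write $R=QS$, where $Q$ has $\ell$ orthonormal columns. The matrix $Y=B_0^{1/2}GQ$ has independent $N(0,B_0)$ columns and is independent of $R$. Also $AR=YS/\sqrt d$. So the estimator can draw $R$ itself and run the decoder on $YS/\sqrt d$. ∎

### 7.2 The Dependence on Accuracy

**Lemma 9.** *Every $\varepsilon$-accurate scheme has $\ell\ge c/(\varepsilon\Delta)^2$.*

*Proof.* Let $\alpha=220\varepsilon$ and $\alpha'=\sqrt{1-\alpha^2}$. For independent uniform signs $\sigma_1,\dots,\sigma_k$, let $B_0$ be block diagonal with blocks

$$I+2\Delta\begin{pmatrix}\sigma_j\alpha&\alpha'\\ \alpha'&-\sigma_j\alpha\end{pmatrix}.$$

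Each block has eigenvalues $1\pm2\Delta$, so $B_0$ is a test matrix. The first target in block $j$ is $(1+\sigma_j\alpha)/2$, multiplied by $1+2\Delta$ in the case of $E^k$.

Guess $\sigma_j$ by rounding the estimate of this target. A wrong guess costs error at least $\alpha/2$. By Lemma 8, the expected fraction of wrong guesses is at most $0.1+0.11$.

The laws of the samples before and after flipping one sign have KL divergence $O(\ell\Delta^2\alpha^2)$. If $\ell\le c/(\varepsilon\Delta)^2$, Pinsker's inequality shows that each guess is wrong with probability at least $0.45$, a contradiction. ∎

*Proof of the second part of Theorem 3.* Draw the $d$ columns of $A$ independently. Each has length $\sqrt{2k/d}$ and lies in a uniformly random block $j$. Its direction is $e_1$, $e_2$, $e_1+e_2$ or $e_1-e_2$, with respective probabilities

$$\tfrac14+\sigma_j\Delta\alpha,\qquad\tfrac14-\sigma_j\Delta\alpha,\qquad\tfrac14+\Delta\alpha',\qquad\tfrac14-\Delta\alpha'.$$

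As $d$ grows, $AA^T$ converges in probability to the matrix $B_0$ above. So the decoder attains the accuracy stated in Lemma 8.

All columns have the same length, so the decoder sees at most $\ell$ independent columns. Flipping one sign now gives KL divergence $O(\ell\Delta^2\alpha^2/k)$. The proof of Lemma 9 yields $\ell\ge ck/(\varepsilon\Delta)^2$. ∎

### 7.3 Positive Decoders

*Proof of the lower bound in Theorem 2.* By Lemma 9, it suffices to show that $\ell\ge ck/(\varepsilon\Delta^2)$ when $k\ge20$.

Let $B_0=I+4\Delta P$, where $P$ is a rank-$k$ projector on $\mathbb R^{2k}$, and put $P^\perp=I-P$. Let $W$ be the matrix $YMY^T$ of Lemma 8, normalized to have trace one. If that matrix is zero, take $W=I/(2k)$. Define $\phi=\operatorname{tr}(P^\perp W)$.

If $P$ is diagonal, then $k$ targets are zero and the others are at least one. Lemma 8 gives

$$\Pr[\phi\le22\varepsilon]\ge0.89.\tag{5}$$

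Rotating $Y$ from the left leaves $Y^TY$ unchanged and conjugates $W$. So (5) also holds when $P$ is uniformly random, which we now assume.

Given $Y$ and $W$, the density of $P$ is proportional to $e^{\Psi}$, where

$$\Psi=\operatorname{tr}(SP),\qquad S=\frac{2\Delta}{1+4\Delta}\,YY^T.$$

For $a<b$, let $\partial_{ab}$ be the derivative along rotations of the $(a,b)$ plane, so that $\partial_{ab}P=[e_ae_b^T-e_be_a^T,\,P]$. Direct calculation gives $\sum\partial_{ab}^2P=2kI-4kP$. For symmetric $S_1,S_2$ it also gives

$$\sum_{a<b}\partial_{ab}\operatorname{tr}(S_1P)\;\partial_{ab}\operatorname{tr}(S_2P)=4\,\langle PS_1P^\perp,\,PS_2P^\perp\rangle.$$

Since $W\succeq0$, we have $\|PWP^\perp\|_*\le\|PW^{1/2}\|_F\|W^{1/2}P^\perp\|_F\le\sqrt\phi$. Therefore

$$\sum\partial_{ab}^2\phi=2k-4k\phi,\qquad\sum(\partial_{ab}\phi)^2\le4\phi,\qquad\Big|\sum\partial_{ab}\phi\,\partial_{ab}\Psi\Big|\le4\sqrt\phi\,\|PSP^\perp\|.$$

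Let $g=\max(0,\,1-\phi/(44\varepsilon))$. By rotation invariance, $\sum\partial_{ab}(e^\Psi g\,\partial_{ab}\phi)$ has integral zero over $P$. Expand this identity, apply the three relations, and average over $Y$ and $W$. We get

$$k\,\mathbb Eg\le4+4\sqrt{44\varepsilon}\;\mathbb E\|PSP^\perp\|.$$

By (5), $\mathbb Eg\ge0.44$. Given $P$, the matrices $PY$ and $P^\perp Y$ are independent Gaussians on $k$-dimensional spaces. The standard bound $\mathbb E\|GX\|\le\sqrt k\,\|X\|+\|X\|_F$, for a standard Gaussian $G$ with $k$ rows, gives $\mathbb E\|PSP^\perp\|\le C\Delta(\sqrt{k\ell}+k)$. Thus $k\le C\sqrt\varepsilon\,\Delta(\sqrt{k\ell}+k)$, and the claim follows. ∎

### 7.4 Arbitrary Decoders

If $B_0$ is block diagonal, the leverage scores in one block add up to the number of eigenvalues of that block above the gap. We show that this number is hard to estimate.

We start from two multisets with matching power sums, constructed in Appendix B.

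**Lemma 10.** *Let $q,m\ge1$ be integers and let $\delta\in(0,1/2]$. There are multisets $\mathcal T_+,\mathcal T_-$ of numbers $t$ with $\delta\le|t|\le1$, each invariant under negation, such that:*

1. *their $j$-th power sums agree for $1\le j\le2q+1$;*
2. *their numbers $n_+,n_-$ of positive elements satisfy $n_+-n_-=m$;*
3. *$|\mathcal T_+|+|\mathcal T_-|\le4me^{3q\delta}+12q^22^q$.*

The next proposition turns them into indistinguishable distributions over covariance matrices.

**Proposition 11.** *Let $k\ge C$, and let $\mathcal T_\pm$ be as in Lemma 10, with $|\mathcal T_+|+|\mathcal T_-|\le ck$. Suppose that*

$$0<w\le1/20\qquad\text{and}\qquad\ell\le c\,k^{1-2/q}/w^2.$$

*Then there are distributions $\mathcal D_\pm$ over $k\times k$ covariance matrices with two properties.*

*(a) Every $B$ drawn from $\mathcal D_\pm$ has $\|B-I\|\le5w$. Exactly $n_\pm$ of its eigenvalues are at least $1+w\delta/4$, and the others are at most $1$.*

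*(b) Draw $B$ from $\mathcal D_+$ or from $\mathcal D_-$, and then draw $\ell$ samples from $N(0,B)$. The two resulting laws are within total variation distance $0.01$.*

*Proof.* Let $b=\max(k,\ell)$, and let $K$ be a large absolute constant. Let $\mathcal G$ be the set of $Y\in\mathbb R^{k\times\ell}$ whose squared singular values $s_1,\dots,s_{\min(k,\ell)}$ all lie within $K\sqrt{k\ell}$ of $b$. Put

$$Z=\frac{YY^T-bI}k,\qquad\beta=Kw\sqrt{\ell/k}.$$

We choose the constant in the bound on $\ell$ so that $\beta\le k^{-1/q}/20$. The eigenvalues of $Z$ are the numbers $(s_i-b)/k$, together with $k-\ell$ copies of $-1$ when $\ell<k$. So $\|wZ\|\le1/4$ on $\mathcal G$.

**The joint law.** Fix one of the two multisets, $\{t_1,\dots,t_r\}$, and put $\theta_a=wt_a$. Give $Y$ and $V=(v_1,\dots,v_r)\in\mathbb R^{k\times r}$ the joint density proportional to

$$\mathbf 1_{\mathcal G}(Y)\,\exp\Big(-\frac12\|Y\|_F^2-\frac k2\sum_av_a^T(I-\theta_aZ)\,v_a\Big).\tag{6}$$

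Let $H=\sum_a\theta_av_av_a^T$. Three facts can be read off from (6).

- **(A)** Given $Y$, the $v_a$ are independent centered Gaussians with covariances $\Sigma_a=(I-\theta_aZ)^{-1}/k$. These lie between $\frac4{5k}I$ and $\frac4{3k}I$.
- **(B)** Given $V$ with $\|H\|<1$, the matrix $Y$ consists of $\ell$ samples from $N(0,B)$, conditioned on $\mathcal G$, where $B=(I-H)^{-1}$.
- **(C)** The density of $Y$ is proportional to $\mathbf 1_{\mathcal G}(Y)\,e^{-\|Y\|_F^2/2}\prod_a\det(I-\theta_aZ)^{-1/2}$.

**The spectrum of $B$.** Call $V$ *regular* if its singular values lie in $[1/2,2]$. By (A), given any $Y\in\mathcal G$, a fixed unit vector $u$ has $\|Vu\|\in[0.8,1.3]$ except with probability $2e^{-ck}$. Take a union bound over a $0.1$-net of size $21^r$. Since $r$ is a small enough multiple of $k$, the matrix $V$ is regular with probability at least $0.999$.

Suppose $V$ is regular. The nonzero eigenvalues of $H$ are those of $(V^TV)^{1/2}\operatorname{diag}(\theta)(V^TV)^{1/2}$. By the Courant–Fischer theorem, in sorted order they equal the $\theta_a$ multiplied by factors in $[1/4,4]$. Hence $B$ satisfies (a).

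**Removing the conditioning.** The following lemma is proved in Appendix B. Its constant does not depend on $K$.

**Lemma 12.** *If $\ell<k$, then under (6) the probability that $V$ is regular and $|\operatorname{tr}B-k|>C\sqrt{k\ell}$ is at most $0.001$.*

Call $V$ *good* if it is regular and, when $\ell<k$, also satisfies $|\operatorname{tr}B-k|\le C\sqrt{k\ell}$. Then $V$ is good with probability at least $0.998$. We define $\mathcal D_\pm$ to be the law of $B$ conditioned on $V$ being good.

For good $V$, unconditioned samples from $N(0,B)$ lie in $\mathcal G$ with probability at least $0.999$, once $K$ is large enough. For $\ell<k$ this follows from Fact 4(b). For $\ell\ge k$ it follows from Fact 4(a), because $\ell\|B-I\|\le5w\ell\le\sqrt{k\ell}$. By (B), each law in statement (b) is therefore within distance $0.003$ of the corresponding law in (C).

**Comparing the two laws.** Let $z_i=w(s_i-b)/k$, so that $|z_i|\le\beta$ on $\mathcal G$. Up to a term that does not depend on $Y$,

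$$\log\prod_a\det(I-\theta_aZ)^{-1/2}=\frac12\sum_{j\ge1}\frac1j\Big(\sum_at_a^j\Big)\Big(\sum_iz_i^j\Big).$$

The terms with $j\le2q+1$ are the same for $\mathcal T_+$ and $\mathcal T_-$. The remaining terms differ by at most $k^2\beta^{2q+2}\le20^{-4}$ in total. So after normalization, the ratio of the two densities in (C) is within a factor $\exp(2\cdot20^{-4})$ of one throughout $\mathcal G$. This proves (b). ∎

*Proof of the lower bound in Theorem 1.* Lemma 9 gives the first term. If $k\le\varepsilon^{-2}$, the first term dominates the second, because $x\ge\Delta$. So assume $k>\varepsilon^{-2}$. Write $\Lambda=\log(1/\varepsilon)$ and set

$$q=\Big\lfloor\min\Big(\log k,\ \frac\Lambda{2000\Delta}\Big)\Big\rfloor,\qquad\delta=\frac\Lambda{6q},\qquad w=\frac{16\Delta}\delta,\qquad m=\lceil45\varepsilon k\rceil.$$

Then $q\ge\Lambda$, so $\delta\le1/2$. Also $w=96q\Delta/\Lambda\le\min(1/20,\,96x)$ and $k^{-2/q}\ge ce^{-Cx}$.

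The multisets of Lemma 10 have total size $O(\sqrt\varepsilon\,k+k^{0.7}\log^2k)$. This is at most $ck$, because $\varepsilon$ is small and $k>\varepsilon^{-2}$. Hence Proposition 11 applies whenever $\ell\le cke^{-Cx}/x^2$.

Suppose an $\varepsilon$-accurate scheme has such a dimension. Consider

$$B_0=B_1\oplus B_2\oplus2I_{k-n_+-n_-},$$

where $(B_1,B_2)$ is drawn from $\mathcal D_+\times\mathcal D_-$ under one hypothesis and from $\mathcal D_-\times\mathcal D_+$ under the other. By Proposition 11(b), the laws of the $\ell$ samples under the two hypotheses are within distance $0.02$.

Exactly $k$ eigenvalues of $B_0$ are at least $1+4\Delta$, and the others are at most $1$. So both $B_0$ and $B_0+I$ are test matrices. The leverage scores in the first block sum to $n_+$ under the first hypothesis and to $n_-$ under the second.

For $L^k$, Lemma 8 estimates this sum to within $11\varepsilon k$. For $T^k$, run the estimator on the samples, and run it again after adding independent standard Gaussian noise to them. The second run sees samples from $N(0,B_0+I)$. Since

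$$P_0(B_0+I)-P_0B_0=P_0,$$

the difference of the two runs estimates the same sum to within $22\varepsilon k$.

As $n_+-n_->44\varepsilon k$, either procedure identifies the hypothesis with probability at least $0.78$. This requires total variation distance at least $0.56$, a contradiction. ∎

## 8 Conclusion

We have determined the dimension that an oblivious projection needs in order to preserve subspace based anomaly scores on average. The bound is tight up to a constant factor for small gaps, and up to a constant in the exponent for large gaps. Column sampling, PCA on a Gaussian sketch and optimal decoding have three different rates.

Two questions remain. One is whether the optimal rate can be attained with a polynomial-time decoder. The other is whether the bound changes when the decoder may use the exact row norms in an arbitrary way, which our model does not allow.

## A Proofs for Section 6

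We use two classical facts from approximation theory.

- *Jackson's theorem.* A $1$-Lipschitz function on $[-3,3]$ is uniformly within $C/p$ of a polynomial of degree $p$.
- *Bernstein's growth lemma.* A polynomial of degree $p$ that is bounded by $1$ on $[-3,3]$ is bounded by $e^{Cp\rho}$ at complex points within distance $\rho\le1$ of $[0,1]$.

*Proof of Lemma 7.* Let $\chi$ equal $0$ up to $\tau$, equal $1$ from $\tau+\gamma$ on, and be linear in between. Since $\tau\ge1/8000$, the function $\chi(\lambda)/\lambda$ is $O(1/\gamma)$-Lipschitz. Approximate it by Jackson's theorem and multiply by $\lambda$. This gives a polynomial $g$ of degree $O(1/\gamma)$ with

$$|g(\lambda)-\chi(\lambda)|\le|\lambda|/150\qquad\text{on }[-3,3].$$

Let $f_\tau=\Phi\circ g$, where $\Phi$ is the standard amplifying polynomial

$$\Phi(y)=\frac{\int_0^y(4s(1-s))^h\,ds}{\int_0^1(4s(1-s))^h\,ds}.$$

It maps $[0,1]$ to itself and satisfies $\Phi(1-y)=1-\Phi(y)$. Its denominator is at least $1/(2h+1)$. So for complex $y$ with $|y|\le1/25$,

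$$|\Phi(y)|\le(2h+1)\,6^{-h}|y|\le2^{-h}|y|.$$

This proves (a), and shows that $|f_\tau|\le2$ on $[-3,3]$.

For (b), write a divided difference as $\frac1{2\pi\mathrm i}\oint f(z)\prod_{s=0}^j(z-\lambda_{a_s})^{-1}dz$. Integrate over the boundary of the union of the discs of radius $\rho$ around the nodes. This boundary has length at most $2\pi(j+1)\rho$, so

$$D_j(f)\le(j+1)\,\rho^{-j}\max\{|f(z)|:\operatorname{dist}(z,\operatorname{spec}B)\le\rho\}.\tag{7}$$

Taking $\rho=j/p$ and applying Bernstein's lemma gives the first bound.

Bernstein's lemma and Cauchy's estimate also give $|g'|\le C/\gamma$ within distance $\gamma$ of $[0,1]$. Hence within distance $c\gamma$ of $[0,1]\setminus(\tau,\tau+\gamma)$, the value of $g$ is within $1/25$ of $0$ or $1$. There $|f_\tau|\le2$. Taking $\rho=c\gamma$ in (7) gives the second bound. ∎

## B Proofs for Section 7

*Proof of Lemma 10.* Let $\Gamma$ be the set of multiples of $1/(6q^2)$ in $[\delta^2,1]$. It has between $q+1$ and $6q^2$ elements. We look for small integer weights $\nu$ on $\Gamma$ such that

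$$\sum_{y\in\Gamma}\nu_y\,\varphi(y)=m\,\varphi(0)\qquad\text{for all polynomials }\varphi\text{ of degree at most }q.\tag{8}$$

Suppose $|\varphi|\le1$ on $\Gamma$. The Markov brothers' inequality on $[\delta^2,1]$ gives $\|\varphi'\|_\infty\le\frac83q^2\|\varphi\|_\infty$, and so $\|\varphi\|_\infty\le2$ on that interval. The extremal growth of Chebyshev polynomials then gives

$$|\varphi(0)|\le2\Big(\frac{1+\delta}{1-\delta}\Big)^q\le2e^{3q\delta}.$$

By linear programming duality, (8) has a real solution $\nu'$ with $\|\nu'\|_1\le2me^{3q\delta}$.

Equation (8) also has an integer solution $\nu''$, possibly a very large one. Indeed, the $(q+1)$-st finite differences of $\varphi$ vanish. Running this recurrence backwards expresses $\varphi(0)$ as an integer combination of the values at $q+1$ consecutive points of $\Gamma$.

The vector $\nu'-\nu''$ annihilates all polynomials of degree at most $q$. By a dimension count, it is a real combination of the $(q+1)$-st finite difference vectors supported in $\Gamma$. There are at most $6q^2$ of these. Each has integer entries and $\ell_1$ norm $2^{q+1}$. Rounding the coefficients of the combination gives an integer solution $\nu$ with

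$$\|\nu\|_1\le2me^{3q\delta}+6q^22^q.$$

For each $y\in\Gamma$, put $|\nu_y|$ copies of both $\sqrt y$ and $-\sqrt y$ into $\mathcal T_+$ if $\nu_y>0$, and into $\mathcal T_-$ if $\nu_y<0$. All odd power sums vanish. Taking $\varphi(y)=y^j$ in (8) matches the even power sums, and taking $\varphi=1$ gives $n_+-n_-=m$. ∎

*Proof of Lemma 12.* Condition on $Y\in\mathcal G$. Let $\mathcal R$ be the event that $V$ is regular. On $\mathcal R$ define

$$\zeta=\frac{\operatorname{tr}B}k\in\Big[\frac34,\frac54\Big],\qquad B_a=(I-H+\theta_av_av_a^T)^{-1},\qquad Q_a=v_a^TB_av_a\in[0,8].$$

Since $B-I=BH$, the Sherman–Morrison formula gives

$$k(\zeta-1)=\sum_a\frac{\theta_aQ_a}{1-\theta_aQ_a}.\tag{9}$$

The event $\mathcal R$ implies that $V$ without column $a$ has norm at most $2$. This weaker event is independent of $v_a$ and ensures $\|B_a\|\le2$. The variance formula for Gaussian quadratic forms then gives

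$$\mathbb E\,\mathbf 1_{\mathcal R}\,|Q_a-\operatorname{tr}(B_a\Sigma_a)|=O(k^{-1/2}).$$

The matrix $B_a-B$ has rank at most one and norm $O(1)$. Since $Z=-I$ on the orthogonal complement of the columns of $Y$, the matrix $\Sigma_a-I/(k(1+\theta_a))$ has rank at most $\ell$ and norm $O(1/k)$. Therefore

$$Q_a=\frac\zeta{1+\theta_a}+\xi_a,\qquad\mathbb E\,\mathbf 1_{\mathcal R}|\xi_a|=O(k^{-1/2}+\ell/k)=O(\sqrt{\ell/k}).$$

The map $Q\mapsto\theta_aQ/(1-\theta_aQ)$ is $1$-Lipschitz on $[0,8]$. At $Q=\zeta/(1+\theta_a)$ it equals $\theta_a\zeta/(1-\theta_a(\zeta-1))$, which is within $|\zeta-1|/2$ of $\theta_a\zeta$. The multiset is invariant under negation, so $\sum_a\theta_a=0$. Thus (9) gives

$$k|\zeta-1|\le\frac r2|\zeta-1|+\sum_a|\xi_a|.$$

Since $r\le k$, we obtain $\mathbb E\,\mathbf 1_{\mathcal R}|\operatorname{tr}B-k|=O(\sqrt{k\ell})$. Markov's inequality completes the proof. ∎
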